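# Escaping Bad Equivariant Minima through Data Augmentation and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can be steered towards equivariance by training on augmented data and penalizing the non-equivariant part of its weights. Nordenfors and Flinth asked whether the strength of this penalty can be tuned so that training avoids bad equivariant local minima but is still attracted by good ones. We prove that it can, for noisy gradient flow and group convolutional networks of any depth and width over large amenable groups. We find the exact penalty strength at which a nondegenerate minimum turns from transient to attracting, and we show that amenability is necessary. For dense prediction, a second, local penalty yields an exactly equivariant network that is nearly globally optimal, for arbitrary data and initialization.

## I. Introduction

The symmetries of a learning task can be built into a network by sharing weights, as in group convolutional networks [3]. Training is then confined to a subspace $\mathcal E$ of equivariant weights, where it may get stuck in a poor local minimum.

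A growing body of work finds that it helps to loosen the constraint during training [4]–[7]. Xie and Smidt [8] prove that the constraint can create additional minima, and observe that relaxing it sometimes lets the network escape. The evidence that relaxation leads to better minima is, however, mostly experimental. General guarantees for noisy training are usually derived from large width instead [9], [10].

Nordenfors, Ohlsson and Flinth [2] showed that data augmentation leaves $\mathcal E$ invariant under gradient flow. Nordenfors and Flinth [1] then showed that $\mathcal E$ becomes an attractor if the distance to it is penalized with a large enough constant $\gamma$. A large $\gamma$ stabilizes the bad minima on $\mathcal E$ along with the good ones, and they ask whether a well-chosen $\gamma$ can separate the two.

In this paper, we answer that question. We consider smooth networks with local filters and bounded weights, of any fixed depth and width, over a large finite group $G$. They are trained by gradient flow with weak noise, which cannot be omitted (Section VI). For amenable families of groups, such as the translations or roto-translations of an image, we prove the following.

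1. From every initialization, the risk falls below the best equivariant risk plus $O(\gamma)+\varepsilon$, in a time independent of $|G|$. The nearly Bayes optimal part of $\mathcal E$ still attracts (Theorem 1). With shared weights, the same noise needs a time exponential in $|G|$ to cross a barrier.
2. Every nondegenerate minimum on $\mathcal E$ has an explicit threshold $\gamma_c$. It is transient below the threshold and attracting above it, and $\gamma_c$ is bounded from both sides in terms of its excess risk (Theorem 2).
3. For pooled outputs and strongly convex losses, augmentation alone makes a single network nearly invariant. For dense outputs and with an added local penalty, the filters at a typical site define an exactly equivariant, nearly globally optimal network (Theorem 3).

The risk bound in the first statement holds for all architectures if and only if the family is amenable (Theorem 4 and Section VI).

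The mechanism is nucleation: a patch of better weights gains in proportion to its volume and pays in proportion to its boundary. We take this idea from statistical mechanics. The closest results there are the free energy method on $\mathbb Z^d$ [11]–[13], metastability through long-range forces [14], and the role of amenability for Gibbs states [15], [16]. Our use of equilibrium within blocks is also akin to [17], and elastic couplings between copies of a network appear in [18]. What we need beyond these works is a pathwise estimate, uniform in the group, which allows for the non-local terms created by pooling and by the penalty.

## II. Background

### A. A neural network framework

Let $G$ be a group of order $N$, whose elements we call *sites*. It acts on functions on $G$ by $(hx)(g)=x(h^{-1}g)$. We write $\operatorname{avg}_g=N^{-1}\sum_{g\in G}$. The filter support is a generating set $\Omega=\Omega^{-1}$ that contains the identity.

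Starting from an input $x_0=x$, define vector-valued features by
$$
x_{i+1}(g)=\sigma_{i+1}\Big(\sum_{s\in\Omega}W_i(g,s)\,x_i(gs)+b_i(g)\Big),\qquad 0\le i<L .
$$
Some weights may be frozen at values independent of $g$, as the affine architectures of [1], [2] allow. Let $A(g)\in\mathbb R^p$ collect the trainable weights at $g$.

The space $\mathcal L=(\mathbb R^p)^G$ consists of the locally connected networks. Its subspace $\mathcal E\cong\mathbb R^p$ of constant functions consists of the group convolutional ones. The output $\varphi_g(A,x)=x_L(g)$ satisfies $\varphi_{hg}(hA,hx)=\varphi_g(A,x)$. It depends only on the weights in $gD$, where $D=\Omega^L$.

We treat two kinds of tasks. A *dense* task has a label $y(g)$ at every site. A *pooled* task has one label, on which $G$ acts trivially, and the prediction is $\Phi_A(x)=\operatorname{avg}_g\varphi_g(A,x)$. The augmented risk is, respectively,
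$$
R^{\mathrm{aug}}(A)=\operatorname{avg}_g\mathbb E\,\ell(\varphi_g(A,x),y(g)),\qquad R^{\mathrm{aug}}(A)=\mathbb E\,\ell(\Phi_A(x),y).
$$
Here $(x,y)$ is a data point transformed by a uniformly random element of $G$. Hence $R^{\mathrm{aug}}(hA)=R^{\mathrm{aug}}(A)$. On $\mathcal E$, the augmented risk equals the ordinary risk, which we denote by $R$. We assume the following.

(i) The $\sigma_i$ are $C^3$. Input values and labels lie in fixed compact sets.

(ii) The loss $\ell\geq0$ is convex in its first argument. The loss and its first three derivatives in that argument are jointly continuous, and the second derivative is bounded.

(iii) The weights are clipped to $Q=K^G$, where $K=[-r,r]^p$.

Networks with $\tanh$ or GELU activations and square or cross-entropy loss are covered. Put $\Delta=\operatorname{diam}K$ and $R_*=\min_K R$. Let $R_{\mathrm B}\le R_*$ be the Bayes risk of the augmented data.

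### B. Training dynamics

Norms $\|\cdot\|$ and gradients $\nabla$ refer to the inner product $\operatorname{avg}_g A(g)\cdot B(g)$. The Euclidean norm and gradient are written $|\cdot|$ and $\partial$. The projection of $A$ onto $\mathcal E$ is $\bar A=\operatorname{avg}_gA(g)$, and $A^\perp=A-\bar A$. For $\gamma,\kappa\ge0$, let
$$
S(A)=R^{\mathrm{aug}}(A)+\frac\gamma2\|A^\perp\|^2+\frac\kappa2J(A),\qquad J(A)=\sum_{s\in\Omega}\operatorname{avg}_g|A(gs)-A(g)|^2 .
$$
For $\kappa=0$, this is the regularized loss of [1]. We train by
$$
dA_t=-\nabla S(A_t)\,dt+\sqrt{2\tau}\,d\xi_t,\tag{1}
$$
reflected at the boundary of $Q$. The $pN$ coordinates of $\xi$ are independent standard Brownian motions.

This equation has a unique strong solution [19]. It is reversible for the probability measure $d\pi\propto e^{-NS/\tau}dA$, with Dirichlet form $\mathcal D(f)=\tau\int|\partial f|^2d\pi$ on $H^1(Q)$. Projecting the drift and the noise onto $\mathcal E$ gives the *equivariant mode*
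$$
dX_t=-\nabla R(X_t)\,dt+\sqrt{2\tau/N}\,d\xi'_t,\tag{2}
$$
reflected at the boundary of $K$.

Throughout, $C$ denotes constants that depend only on the architecture (including $|\Omega|$), the loss, the bounds in (i)–(iii), and $\gamma,\kappa$. They do not depend on $G$ or on the data distribution. We will use two facts. The first is from [2], and here it follows at once from the invariance of $R^{\mathrm{aug}}$.

**Fact A.** For $X\in\mathcal E$, we have $\nabla R^{\mathrm{aug}}(X)=\nabla R(X)\in\mathcal E$.

The second follows from the chain rule, since each $\varphi_g$ depends on at most $|D|$ sites and has three bounded derivatives.

**Fact B.** On $Q$, we have $0\le S\le C$ and $|\nabla S(A)(g)|\le C$. The Hessian of $R^{\mathrm{aug}}$ has operator norm at most $C$, and it is $C$-Lipschitz for the distance $\max_g|A(g)-B(g)|$. Moreover,
$$
|\nabla S(A)(g)-\nabla S(B)(g)|\le\sum_{g'}H_{gg'}|A(g')-B(g')|,\qquad H_{gg'}=C\,1_{g'\in gD^2}+C/N.\tag{3}
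$$

### C. Amenable families

A *family* is a sequence of pairs $(G,\Omega)$ with $|\Omega|$ fixed and $N\to\infty$.

**Definition 1.** A family is *amenable* if for each $\alpha>0$ there is a $k$ such that each of its groups contains a nonempty set $F$ with $|F|\le k$ and $|F\Omega\setminus F|\le\alpha|F|$.

Large squares show that $\mathbb Z_n^2$ and $\mathbb Z_n^2\rtimes C_4$ with $3\times3$ filters are amenable families. Expanders are not.

Let $\operatorname{bd}F=\bigcup_{d\in D}(F\,\triangle\,Fd)$. This is the set of $g$ for which $gD$ meets both $F$ and its complement. For $F$ as in Definition 1, the triangle inequality gives $|\operatorname{bd}F|\le2L|D|\alpha|F|$.

**Definition 2.** A statement about (1) that involves $\varepsilon$ and $T$ holds *typically* if the following is true. For every $\varepsilon\in(0,1]$ and every sufficiently small $\tau>0$, there are $T,c,N_0>0$ such that the statement holds on the time interval $[0,e^{cN}]$ with probability at least $1-e^{-cN}$. The bound on $\tau$ and the constants $T,c,N_0$ must be uniform over all groups in the family with $N\ge N_0$, all data distributions, and all $A_0\in Q$.

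## III. On the Effects of Noise

We first attach a local model of $S$ to each $A\in Q$. For dense and pooled tasks, respectively, put
$$
u^A_g(B)=\mathbb E\,\ell(\varphi_g(B,x),y(g)),
$$
$$
u^A_g(B)=R^{\mathrm{aug}}(A)+\mathbb E\big[\nabla\ell(\Phi_A(x),y)\cdot(\varphi_g(B,x)-\Phi_A(x))\big].
$$
Then set
$$
v^A_g(B)=u^A_g(B)+\frac\gamma2|B(g)-\bar A|^2+\frac\kappa2\sum_{s\in\Omega}|B(gs)-B(g)|^2,\qquad V_A=\operatorname{avg}_gv_g^A .
$$
Each $v_g^A$ depends only on the weights in $gD$, and it is bounded by $C$ together with three derivatives. We have $V_A(A)=S(A)$, and the convexity of $\ell$ gives
$$
V_A(B)\le R^{\mathrm{aug}}(B)+\frac\gamma2\|B-\bar A\|^2+\frac\kappa2J(B).\tag{4}
$$
If $B$ differs from $A$ in at most $m$ sites, then $|\Phi_B-\Phi_A|\le Cm/N$. Since $\|B^\perp\|\le\|B-\bar A\|$, Taylor's formula gives
$$
S(B)\le V_A(B)+C(m/N)^2.\tag{5}
$$
Define the *gap*
$$
\Gamma(A)=S(A)-\min_{B\in Q}V_A(B)\ge0 .
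$$
It is $C$-Lipschitz for $\|\cdot\|$, because $S$ and all the maps $A\mapsto V_A(B)$ are.

The gap compares $A$ with every point of $Q$. Our first lemma shows that it can nevertheless be detected by changing small blocks of weights.

**Lemma 1 (Nucleation).** *For nonempty $F\subset G$ and $h\in G$, let*
$$
I_h(A)=\frac N{|F|}\Big(S(A)-\min\{S(A'):A'\in Q,\ A'=A\text{ outside }hF\}\Big).
$$
*Then $0\le I_h\le C$, and*
$$
\Gamma(A)\le\operatorname{avg}_hI_h(A)+C\Big(\frac{|\operatorname{bd}F|}{|F|}+\frac{|F|}N\Big).
$$

*Proof.* The first claim follows from Fact B. Let $B$ minimize $V_A$, and let $A^h$ equal $B$ on $hF$ and $A$ elsewhere. Fix $g$. Unless $h^{-1}g\in\operatorname{bd}F$, we have
$$
v_g^A(A^h)-v_g^A(A)=1_{g\in hF}\big(v_g^A(B)-v_g^A(A)\big).
$$
Exactly $|F|$ elements $h$ satisfy $g\in hF$, and exactly $|\operatorname{bd}F|$ are exceptional. Summing over $h$, averaging over $g$ and using (5), we obtain
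$$
\sum_h\big(S(A^h)-S(A)\big)\le-|F|\,\Gamma(A)+C|\operatorname{bd}F|+C|F|^2/N.
$$
The left side is at least $-|F|\operatorname{avg}_hI_h(A)$. ∎

Next, we show that weak noise rarely increases the loss. This holds for every group.

**Lemma 2.** *For $\tau\le1$, $t\ge\tau$, $A_0=A$ and bounded measurable $f\geq0$,*
$$
\big(\mathbb Ef(A_t)\big)^2\le(C/\tau)^{pN}\int_Qf(B)^2e^{N(S(A)-S(B))/\tau}\,dB.\tag{6}
$$
*Moreover, for $\varepsilon\in(0,1]$, $\tau\le\tau_0(\varepsilon)$ and $t>0$,*
$$
\mathbb P\big(S(A_{t_2})>S(A_{t_1})+\varepsilon\text{ for some }t_1\le t_2\le t\big)\le\frac C\varepsilon\Big(1+\frac t\tau\Big)e^{-N\varepsilon/(16\tau)}.\tag{7}
$$

*Proof.* Let $\tilde A$ solve (1) without drift. By Girsanov's theorem, the law of $(A_s)_{s\le\tau}$ is obtained from that of $\tilde A$ by a change of measure with density $Z$. The martingale in its exponent has quadratic variation at most $CN$, so $\mathbb EZ^4\le e^{CN}$.

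The coordinates of $\tilde A_\tau$ are distributed as independent Gaussians of variance $2\tau^2$, folded into $[-r,r]$. Their joint density is therefore at most $(C/\tau)^{pN}$. Folding is $1$-Lipschitz, so by Fact B the variable $\Xi=N(S(\tilde A_\tau)-S(A))/\tau$ satisfies $\mathbb Ee^{2\Xi}\le e^{CN}$. Hölder's inequality gives
$$
\mathbb Ef(A_\tau)\le(\mathbb EZ^4)^{1/4}(\mathbb Ee^{2\Xi})^{1/4}\big(\mathbb E[f(\tilde A_\tau)^2e^{-\Xi}]\big)^{1/2},
$$
which proves (6) for $t=\tau$. The right side of (6) is a multiple of $\int f^2d\pi$, and the semigroup contracts $L^2(\pi)$. Hence (6) holds for all $t\ge\tau$.

Now suppose that $S(A)\le a$. For small $\tau$ and all $s\ge\tau$, (6) yields
$$
\mathbb P\big(S(A_s)\ge a+\varepsilon/4\big)\le(C/\tau)^{pN/2}e^{-N\varepsilon/(8\tau)}\le e^{-N\varepsilon/(16\tau)}.
$$
Itô's formula and the convexity of $Q$ give $\mathbb E\|A_s-A_0\|^2\le C\tau$ for $s\le\tau$, from any starting point. Thus, once $S$ has reached $a+\varepsilon/2$, it is at least $a+\varepsilon/4$ at the next multiple of $\tau$ with conditional probability at least $1/2$. The probability of reaching $a+\varepsilon/2$ by time $t$ is therefore at most $2(1+t/\tau)e^{-N\varepsilon/(16\tau)}$.

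To obtain (7), apply this bound from the first time that $S\le a$, for each of the at most $C/\varepsilon$ relevant multiples $a$ of $\varepsilon/2$. ∎

For the rest of this section and all of the next, the family is amenable.

**Lemma 3.** *For $\varepsilon\in(0,1]$ and $\tau\le\tau_0(\varepsilon)$, there is an $M=M(\varepsilon,\tau)$ such that, for all large $N$ and all $f\in H^1(Q)$,*
$$
\int\Gamma f^2\,d\pi\le\frac\varepsilon4\int f^2\,d\pi+\frac MN\mathcal D(f).
$$

*Proof.* Choose $F$ with $|F|\le k=k(\varepsilon)$ such that the error term in Lemma 1 is at most $\varepsilon/8$ for large $N$. Let $\nu$ be $\pi$ conditioned on the weights outside $hF$. It lives on a cube and has density $z^{-1}e^{-|F|I_h/\tau}$ for a normalizing constant $z$. Comparison with the uniform measure gives the Poincaré inequality
$$
\operatorname{Var}_\nu f\le Ce^{Ck/\tau}\int|\partial_{hF}f|^2d\nu,
$$
where $\partial_{hF}$ is the gradient in the weights of $hF$.

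The function $I_h$ vanishes somewhere on the cube, so $I_h\le C\tau$ on a subcube of side $\tau$. Hence $z\ge(\tau/C)^{p|F|}$. By Jensen's inequality,
$$
\int I_h\,d\nu\le\frac\tau{|F|}\log\int e^{|F|I_h/\tau}d\nu\le p\tau\log(C/\tau)\le\frac\varepsilon{16}
$$
for small $\tau$. Using $f^2\le2(\int fd\nu)^2+2(f-\int fd\nu)^2$, we get
$$
\int I_hf^2d\nu\le\frac\varepsilon8\int f^2d\nu+Ce^{Ck/\tau}\int|\partial_{hF}f|^2d\nu .
$$
Integrate over the remaining weights and average over $h$. Each site lies in a fraction $|F|/N$ of the blocks, so Lemma 1 gives the claim with $M=Cke^{Ck/\tau}/\tau$. ∎

We can now prove the estimate from which Theorems 1–3 will follow deterministically.

**Proposition 1.** *Typically, both of the following hold.*

*(a) $S(A_{t_2})\le S(A_{t_1})+\varepsilon$ whenever $t_1\le t_2$.*

*(b) The set of times at which $\Gamma(A_t)>\varepsilon$ has measure less than $T$.*

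*Proof.* Part (a) follows from (7). For (b), put $U=\{\Gamma>\varepsilon\}$ and $a=\varepsilon/(8M)$. By Lemma 3,
$$
\mathcal D(f)\ge2aN\int f^2d\pi\quad\text{whenever $f$ vanishes on }\{\Gamma\le\varepsilon/2\}.\tag{8}
$$
Let
$$
\Lambda=\sup\Big\{aN\int_Uf^2d\pi-\mathcal D(f):\int f^2d\pi=1\Big\}\ge0.
$$
We show that $\Lambda$ is exponentially small, using Agmon's method of exponential weights. By Rellich's theorem, the supremum is attained at some $f$. For Lipschitz $w$, testing the Euler–Lagrange equation with $w^2f$ gives
$$
\mathcal D(wf)=\int(aN1_U-\Lambda)w^2f^2d\pi+\tau\int|\partial w|^2f^2d\pi.\tag{9}
$$
Take
$$
w=\exp\big(bN\min\{(\Gamma-\varepsilon/2)_+,\varepsilon/2\}\big)-1.
$$
Since $|\partial\Gamma|^2\le C/N$, we have $|\partial w|^2\le Cb^2N(w^2+1)$. Choose $b>0$ with $\tau Cb^2=a/2$. Then (8) and (9) imply
$$
2\int w^2f^2d\pi\le\int w^2f^2d\pi+\frac12\Big(\int w^2f^2d\pi+1\Big),
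$$
so $\int w^2f^2d\pi\le1$. Consequently,
$$
\Lambda\le aN\int_Uf^2d\pi\le aN(e^{bN\varepsilon/2}-1)^{-2}\le e^{-cN}
$$
for some $c>0$ and all large $N$.

Let $\psi(B)$ be the expectation of $\exp\big(aN\int_0^{e^{cN}}1_U(A_s)\,ds\big)$ when $A_0=B$. The Feynman–Kac formula and the spectral theorem give $\|\psi\|_{L^2(\pi)}\le\exp(\Lambda e^{cN})\le e$. By (6), $\mathbb E\psi(A_\tau)\le e^{CN/\tau}$ from every starting point.

Markov's inequality now shows that the time spent in $U$ during $[\tau,e^{cN}]$ is less than $(1+C/\tau)/a$, except with probability $e^{-N}$. Take $T=\tau+(1+C/\tau)/a$, and decrease $c$ if needed. ∎

## IV. On the Effects of Tuning $\gamma$

Before the main results, we bound how far the risk can fall below its tangent plane at a point of small risk.

**Lemma 4.** *There is a $C_0>0$, independent of $\gamma$ and $\kappa$, such that for $X\in K$ and $B\in Q$,*
$$
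R^{\mathrm{aug}}(B)\ge R(X)+\langle\nabla R(X),B-X\rangle-C_0\sqrt{R(X)-R_{\mathrm B}}\,\|B-X\|^2 .
$$

*Proof.* In the pooled case, let $\varrho(x)=\mathbb E[\nabla\ell(\Phi_X(x),y)\mid x]$. The function $z\mapsto\mathbb E[\ell(z,y)\mid x]$ has a bounded second derivative, so its squared gradient is at most a constant times its excess over its infimum. Thus $\mathbb E|\varrho|^2\le C(R(X)-R_{\mathrm B})$. By convexity,
$$
R^{\mathrm{aug}}(B)-R(X)\ge\mathbb E[\varrho\cdot(\Phi_B-\Phi_X)].
$$
Linearizing $\Phi_B$ at $X$ causes an error of at most $C\|B-X\|^2$, and Fact A identifies the linear term.

In the dense case, argue in the same way at each site. By invariance, $\mathbb E|\varrho_g|^2$ does not depend on $g$, and so it obeys the same bound. ∎

**Theorem 1 (Bad minima are avoided and good ones attract).** *Let $\gamma,\kappa\ge0$. Typically, the following hold.*

1. *For all $t\ge T$,*
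$$
R^{\mathrm{aug}}(A_t)\le S(A_t)\le R_*+\tfrac12\gamma\Delta^2+\varepsilon .
$$
2. *Suppose that $\gamma>0$, and that $S(A_0)$ and $R(\bar A_0)$ are at most $R_{\mathrm B}+\gamma^2/(32C_0^2)$. Then $S(A_t)\le S(A_0)+\varepsilon$ throughout, and $\|A_t^\perp\|\le\varepsilon$ outside a set of times of measure less than $T$.*

*Proof.* Apply Proposition 1 with a sufficiently small accuracy $\varepsilon'$. Taking $B$ in (4) to be a minimizer of $R$ gives
$$
\Gamma(A)\ge S(A)-R_*-\gamma\Delta^2/2.
$$
By (b), $\Gamma(A_t)\le\varepsilon'$ at some time $t\le T$. Now (a) gives part 1.

For part 2, Lemma 4 with $X=\bar A$ and $B=A$ shows that
$$
S(A)\ge R(\bar A)+\frac\gamma4\|A^\perp\|^2\quad\text{if }R(\bar A)\le R_{\mathrm B}+\frac{\gamma^2}{16C_0^2}.
$$
If $R(\bar A_t)$ reached this level, then so would $S(A_t)$, contradicting (a). The inequality therefore holds along the whole trajectory. Using (4) with $B=\bar A_t$, we get
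$$
\Gamma(A_t)\ge S(A_t)-R(\bar A_t)\ge\frac\gamma4\|A_t^\perp\|^2,
$$
and (b) finishes the proof. ∎

**Remark 1.** With $\kappa=0$, this answers the question of [1]. Since $S$ is Lipschitz, training keeps a distance $\varepsilon/C$ after time $T$ from every $X\in K$ with $R(X)\ge R_*+\gamma\Delta^2/2+2\varepsilon$. If the model is well specified, meaning $R_*=R_{\mathrm B}$, then part 2 applies near every global minimum for every $\gamma>0$. The radius of this neighborhood does not depend on $N$, and the minimum may be degenerate.

**Remark 2.** The equivariant mode behaves differently. The proof of Lemma 2 applies to (2), with one site and with $\tau/N$ in place of $\tau$. It shows that crossing a barrier of fixed height takes a time exponential in $N$.

The difference is also visible without noise. Take $F$ as in Lemma 3. While $\Gamma>\varepsilon$, Lemma 1 provides a change of one block that lowers $S$ by at least $\varepsilon|F|/(2N)$. Along the corresponding segment, $S$ rises by at most $C|F|/N$. Every point is thus joined to the sublevel set of Theorem 1.1 by a path whose barrier is $O(1/N)$.

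We now locate the transition exactly. For a critical point $X$ of $R$ in the interior of $K$, define
$$
\gamma_c(X)=\sup_{B\in Q\setminus\{X\}}\frac{2\big(R(X)-R^{\mathrm{aug}}(B)\big)}{\|B-X\|^2}.
$$
Testing with a minimizer of $R$, and using Lemma 4, we find
$$
\frac{2(R(X)-R_*)}{\Delta^2}\le\max\{\gamma_c(X),0\}\le2C_0\sqrt{R(X)-R_{\mathrm B}}.
$$
In particular, the threshold is large at bad minima and small at nearly Bayes optimal ones.

**Theorem 2 (Sharp threshold).** *Let $\kappa=0$ and $\gamma\geq0$. For each $\eta\in(0,r]$, there is a $\delta>0$ such that typically the following hold for all critical points $X$ of $R$ at distance at least $\eta$ from the boundary of $K$.*

1. *If $\gamma\le\gamma_c(X)-\eta$, then the set of times at which $\|A_t-X\|\le\delta$ has measure less than $T$.*
2. *If $\gamma\ge\gamma_c(X)+\eta$, $R''(X)\succeq\eta I$ and $\|A_0-X\|\le\delta$, then $\|A_t-X\|\le\varepsilon$ for all $t\ge T$.*

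*Proof of part 1.* Since $\Gamma$ is Lipschitz, Proposition 1(b) reduces the claim to a positive lower bound on $\Gamma(X)$ that is uniform in the group, the data and $X$.

For $X+Z\in Q$, put $E(Z)=N(V_X(X+Z)-R(X))$. This function is $G$-invariant, and its gradient at $0$ vanishes by Fact A. Hence $E=\sum_gw_g$, where $w_g(Z)$ is $v_g^X(X+Z)$ minus its first-order Taylor polynomial. In particular,
$$
|w_g(Z)|\le C\sum_{g'\in gD}|Z(g')|^2.
$$

By (4) and the definition of $\gamma_c$, some $Z\ne0$ satisfies $E(Z)\le-\eta|Z|^2/4$. Put $Z^h=1_{hF}Z$. The counting argument of Lemma 1 gives
$$
\sum_hE(Z^h)\le|F|E(Z)+C|\operatorname{bd}F|\,|Z|^2\le-\frac\eta8\sum_h|Z^h|^2
$$
for a suitable $F$ with $|F|\le k=k(\eta)$. Hence $E(Z^h)\le-\eta|Z^h|^2/8$ for some $Z^h\neq0$.

The function $E$ differs from its quadratic Taylor polynomial by at most $C|Z|^3$. Let $a=\min\{\eta,\eta/(32C)\}$. If $|Z^h|<a$, rescale $Z^h$ to have norm $a$, which is admissible because $a\le\eta$. In either case, we obtain a perturbation $Z'$ that is supported on at most $k$ sites and satisfies $E(Z')\le-\eta a^2/16$.

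Greedily choose translates of $Z'$ such that no set $gD$ meets two of their supports. Each choice excludes at most $(k|D|)^2$ translates, so we find at least $N/(k|D|)^2$ of them. Since $E$ is additive over these translates,
$$
\Gamma(X)\ge\frac{\eta a^2}{16k^2|D|^2}.
$$

*Proof of part 2.* Let $A\in Q$, put $Y=A^\perp$, and suppose that $\theta=|\bar A-X|/\eta\le1$. The point $B=X+(1-\theta)Y$ lies in $Q$. Indeed, $B=A$ if $\theta=0$. Otherwise $B=(1-\theta)A+\theta X'$, where $X'=X+(1-\theta)(X-\bar A)/\theta$ lies in $K$.

By Fact A, the linear terms vanish in the expansions
$$
R^{\mathrm{aug}}(A)-R(\bar A)=\int_0^1(1-s)(R^{\mathrm{aug}})''(\bar A+sY)[Y,Y]\,ds,
$$
$$
R^{\mathrm{aug}}(B)-R(X)=(1-\theta)^2\int_0^1(1-s)(R^{\mathrm{aug}})''(X+s(1-\theta)Y)[Y,Y]\,ds.
$$
By Fact B, the two right sides differ by at most $C\theta\|Y\|^2$. The second is at least $-\frac12(\gamma-\eta)(1-\theta)^2\|Y\|^2$, by the definition of $\gamma_c$. Thus
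$$
S(A)\ge R(\bar A)+(\eta/2-C\theta)\|Y\|^2.
$$
There is therefore a $d_0=d_0(\eta)>0$ such that $R''\succeq\frac\eta2I$ within distance $d_0$ of $X$, and such that for $|\bar A-X|\le d_0$,
$$
S(A)-R(\bar A)\ge\frac\eta4\|Y\|^2,\qquad R(\bar A)-R(X)\ge\frac\eta4|\bar A-X|^2.\tag{10}
$$

For such $A$, apply (4) at the point $\bar A+s(X-\bar A)$, with $s=\eta/(\eta+4\gamma)$. Local convexity and (10) give
$$
\Gamma(A)\ge S(A)-R(\bar A)+s\big(R(\bar A)-R(X)\big)-\frac{\gamma s^2}2|\bar A-X|^2\ge\frac s2\big(S(A)-R(X)\big).\tag{11}
$$

Choose $\delta<d_0$ so that $S(A_0)\le R(X)+\eta d_0^2/8$. Apply Proposition 1 with an accuracy $\varepsilon'<\eta d_0^2/8$. By (a) and (10), $|\bar A_t-X|$ never reaches $d_0$. By (b), (11) and (a) again,
$$
S(A_t)-R(X)\le(1+2/s)\varepsilon'\quad\text{for all }t\ge T.
$$
For small $\varepsilon'$, (10) now gives $\|A_t-X\|\le\varepsilon$. ∎

Theorems 1.2 and 2.2 assume a start near $\mathcal E$. The next result gives equivariance from an arbitrary start, without assuming that the model is well specified.

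**Theorem 3 (Learning equivariance).** *Typically, the following hold.*

1. *Consider a pooled task with $\ell$ strongly convex, and any $\gamma,\kappa\geq0$. Outside a set of times of measure less than $T$,*
$$
\max_{h\in G}\mathbb E_x|\Phi_{A_t}(hx)-\Phi_{A_t}(x)|^2\le\varepsilon .
$$
2. *Consider a dense task and $\kappa>0$. For all $t\ge T$,*
$$
\operatorname{avg}_gR(A_t(g))\le R_*+\tfrac12\gamma\Delta^2+C_1/\kappa+\varepsilon,
$$
*where $C_1$ is independent of $\gamma$ and $\kappa$.*

*Proof.* Let $\mu$ be the modulus of strong convexity. It improves (4) by the term $-\frac\mu2\mathbb E|\Phi_B-\Phi_A|^2$. For $B=h^{-1}A$, the right side of (4) equals $S(A)$, and $\Phi_B(x)=\Phi_A(hx)$. Hence
$$
\Gamma(A)\ge\frac\mu2\mathbb E|\Phi_A(hx)-\Phi_A(x)|^2,
$$
and part 1 follows from Proposition 1(b).

For part 2, augmentation ensures that $\mathbb E\,\ell(\varphi_g(X,x),y(g))=R(X)$ for every constant $X$ and every $g$. At each site $g$, compare $A$ with the constant $A(g)$. Every element of $D$ is a product of $L$ elements of $\Omega$, so
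$$
\big|R^{\mathrm{aug}}(A)-\operatorname{avg}_gR(A(g))\big|\le C'\sqrt{J(A)}\le\frac\kappa2J(A)+\frac{C'^2}{2\kappa},
$$
with $C'$ independent of $\gamma$ and $\kappa$. Thus $\operatorname{avg}_gR(A(g))\le S(A)+C_1/\kappa$, and Theorem 1.1 applies. ∎

**Remark 3.** Part 2 gives a global optimization method for deep equivariant networks. Train with small $\gamma$ and large $\kappa$, pick a random site, and copy its filters to all other sites. The resulting network is exactly equivariant and has the original depth and width. Its expected risk can be made arbitrarily close to $R_*$.

**Remark 4.** The bounds in Theorems 1.1 and 3.2 also hold in expectation at time $T$ for clipped SGD with added Gaussian noise, using one randomly augmented sample per step. To see this, drive SGD with step size $\beta$ by the increments of $\sqrt{2\tau}\,\xi$. In each coordinate, its iterates $\hat A^j$ form the Skorokhod reflection of a step function, and this reflection is Lipschitz in the supremum norm [20]. The sampling errors form a martingale whose increments are at most $C\beta$ in each coordinate. Doob's inequality, (3) and Grönwall's inequality then give
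$$
\max_g\mathbb E\sup_{t\le T}|A_t(g)-\hat A^{\lfloor t/\beta\rfloor}(g)|\to0\quad\text{as }\beta\to0,
$$
uniformly in $G$. Hence neither the step size nor the number of steps needs to depend on $N$.

## V. On the Role of the Group

In an amenable family, Theorem 1.1 holds however large $\kappa$ is. In every other family, a large $\kappa$ turns all nondegenerate minima into traps. The proof uses a finite version of the spectral gap of local functions of independent noise, see [21].

**Theorem 4 (Trapping without amenability).** *Let the family be non-amenable, and let $\eta,\varepsilon>0$. For all sufficiently large $\kappa$, all $\gamma\ge0$, all $\tau\le\tau_0(\gamma,\kappa)$ and all $T<\infty$, the family contains arbitrarily large groups with the following property.*

*If $A_0=X$ is a critical point of $R$ with $R''(X)\succeq\eta I$, at distance at least $\eta$ from the boundary of $K$, then $\mathbb E\|A_t-X\|\le\varepsilon$ for all $t\le T$.*

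*Proof.* There is an $\alpha>0$ such that, for every $k$, some group in the family satisfies $|F\Omega\setminus F|>\alpha|F|$ whenever $0<|F|\le k$. Necessarily $N>k$. We work in such a group.

Let $u\in\mathcal L$ be supported on at most $k$ sites. Integrating the expansion inequality over the level sets of $|u|^2$ gives
$$
\alpha\|u\|^2\le\sum_{s\in\Omega}\operatorname{avg}_g\big(|u(g)|^2-|u(gs)|^2\big)_+\le2\sqrt{|\Omega|J(u)}\,\|u\|.
$$
This is Cheeger's inequality
$$
J(u)\ge\lambda\|u\|^2,\qquad\lambda=\alpha^2/(4|\Omega|).\tag{12}
$$

Next, consider two solutions of (1) whose Brownian paths differ only at the site $h$. Let $z_t(g)$ be their distance at $g$. Reflection in a convex set does not increase distances, so (3) gives $z_t\le\Delta1_h+\int_0^tHz_s\,ds$ entrywise. Hence $z_t\le\Delta e^{tH}1_h$.

Write $H=H_0+(C/N)\mathbf 1\mathbf 1^{\mathsf T}$. The two summands commute and have norm at most $C$, and $H_0^i1_h$ is supported in $hD^{2i}$. For $t\le T$, the part of $\Delta e^{tH}1_h$ outside $hD^{2j}$ therefore has Euclidean norm at most
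$$
\zeta=\Delta\sum_{i>j}\frac{(CT)^i}{i!}+\frac{\Delta e^{CT}}{\sqrt N}.
$$
Take the largest $j$ with $|\Omega|^{2Lj}\le k$. Then $\zeta\to0$ as $k\to\infty$.

The law of $A_t$ is $G$-invariant, so $m_t=\mathbb EA_t$ lies in $\mathcal E$. Reveal the Brownian paths one site at a time. This writes $A_t-m_t=\sum_hu_h$ as a sum of martingale differences with $|u_h(g)|\le\Delta(e^{tH}1_h)(g)$. Apply (12) to the restriction of $u_h$ to $hD^{2j}$, and use $J\le4|\Omega|\,\|\cdot\|^2$ for the remainder. This gives
$$
\|u_h\|^2\le\frac2\lambda J(u_h)+\Big(1+\frac{8|\Omega|}\lambda\Big)\frac{\zeta^2}N.
$$
Martingale differences are orthogonal for both quadratic forms, so
$$
\mathbb E\|A_t-m_t\|^2\le\frac2\lambda\mathbb EJ(A_t)+\Big(1+\frac{8|\Omega|}\lambda\Big)\zeta^2.\tag{13}
$$

Let $\kappa\ge1$, and let $C'$ denote constants independent of $\gamma,\kappa,\tau,T$ and $k$. For small $\tau$ and large $k$, (7) gives $\mathbb ES(A_t)\le R(X)+2/\kappa$ on $[0,T]$. In particular, $\mathbb EJ(A_t)\le C'/\kappa$. For large $k$, (13) then yields $\mathbb E\|A_t-m_t\|\le C'/\sqrt\kappa$. Since $R^{\mathrm{aug}}$ is Lipschitz,
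$$
R(m_t)\le\mathbb ES(A_t)+C'\,\mathbb E\|A_t-m_t\|\le R(X)+C'/\sqrt\kappa .
$$
On a ball around $X$ whose radius is independent of $\kappa$ and $k$, we have $R\ge R(X)+\frac\eta4|\cdot-X|^2$. The path $m_t$ is continuous and starts at $X$. For large $\kappa$, it therefore stays within $\varepsilon/2$ of $X$, and also $C'/\sqrt\kappa\le\varepsilon/2$. ∎

## VI. An Example with Different Values of $\gamma$

*Description.* Take $p=1$, $K=[-4,4]$, the input $x\equiv1$, dense labels $y\equiv0$, and the loss $\frac12|z-y|^2$. The first layer computes $x_1(g)=A(g)x(g)$. A frozen second layer outputs $q(x_1(g))$, where $q(z)=z^3-3z-18$. It also outputs $\sqrt{\kappa'}\,(x_1(gs)-x_1(g))$ for each $s\in\Omega$. Then
$$
R^{\mathrm{aug}}(A)=\operatorname{avg}_g\tfrac12q(A(g))^2+\tfrac{\kappa'}2J(A).
$$
We use only the penalty of [1], so $\kappa=0$. The risk $R=q^2/2$ has the global minimum $R(3)=0$ and the bad minimum $R(-1)=128$, where $R''(-1)=96$.

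*Without noise.* The Hessian of $S$ at $-1$ is at least $96I$, for every group and every $\gamma\ge0$. The bad minimum thus attracts the noiseless flow for every $\gamma$. This shows that the noise is necessary, and that the threshold $\gamma_c$ cannot be read off from the Hessian.

*Amenable families.* Since $J\ge0$, the supremum defining $\gamma_c(-1)$ may be taken over constants. Hence
$$
\gamma_c(-1)=\max_{z\in K}\,(z-2)(34+3z-z^3)\approx16.5,\qquad\gamma_c(3)\le0 .
$$
By Theorem 2, the global minimum attracts for every $\gamma>0$. The bad minimum is transient for $\gamma<\gamma_c(-1)$ and attracting for $\gamma>\gamma_c(-1)$.

*Non-amenable families.* The function $S$ coincides with the regularized loss of the network with the single output $q$ and $\kappa=\kappa'$. Apply Theorem 4 to that network. For large $\kappa'$, any $\gamma$, small $\tau$ and any $T$, it gives arbitrarily large groups on which training from $-1$ has $R^{\mathrm{aug}}(A_T)\ge100$ with probability at least $1/2$.

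The bound in Theorem 1.1 would be $32\gamma+\varepsilon$, so it fails for every $\gamma\le1$. Consequently, *with the penalty of [1] alone, Theorem 1.1 holds for all architectures if and only if the family is amenable.*

## VII. Conclusion

We have shown that a soft equivariance constraint can select among the minima of a deep equivariant network according to their risk. On large amenable groups, weak noise removes the minima whose threshold exceeds $\gamma$, while the nondegenerate minima with a smaller threshold continue to attract. No additional channels are needed.

The results have limits. The group must be large, so they concern groups that include translations rather than, say, $C_4$ alone. Our bound on $T$ is independent of the group but exponential in $k(\varepsilon)/\tau$. We claim no speed-up over running the equivariant mode with $N$ times the noise variance. We also do not claim that the weights approach $\mathcal E$ from every initialization when $\kappa=0$. It would be interesting to find conditions under which they do, and to determine whether the sampling noise of SGD can replace the added Gaussian noise.
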